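# Spurious Optimal Controls and the Critical Mesh Ratio in the Fictitious Domain–Lagrange Multiplier Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what becomes of a discrete Dirichlet boundary control in $H^{1/2}$ when the LBB condition of a fictitious domain discretization is violated. The setting is the operator $-\Delta+1$ on a square and a smooth control boundary of positive curvature. The state is approximated by bilinear elements on a uniform grid of width $h$, and the Lagrange multiplier by uniform splines of any order and width $H=\rho h$.

The LBB condition is shown to hold for every fixed $\rho>1$ and to fail for every fixed $\rho<1$. If the state is observed in $H^1$ of the square, the discrete controls converge regardless of $\rho$. If it is observed on a closed curve inside the control boundary, they converge for $\rho>1$. For $\rho<1/2$, however, both the discrete control and the discrete tracking error tend to *zero*, for all data. For transcendental $\rho<1$ and meshes with a common node at the lowest boundary point, the controls fail to converge to the optimal one for all targets outside a hyperplane. Thus the threshold $1$ cannot be lowered for the control either.

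The results hold for the natural norms and for their wavelet representers.

**Key words:** Optimal control, fictitious domain, Lagrange multiplier, LBB condition, mesh ratio, locking, wavelets, zeros of splines.

**AMS subject classification:** 49M25, 65N12, 65N85, 41A15.

## 1 Introduction

Let $\Omega\subset\Box=(0,1)^2$ be a convex domain whose boundary $\Gamma$ is $C^\infty$ with positive curvature. It may touch $\partial\Box$. Following Kunoth [K], we minimize
$$\mathcal J(y,u)=\tfrac\omega2\|Ty-y_\Box\|_Z^2+\tfrac12\|u\|_{H^{1/2}(\Gamma)}^2,\qquad \omega>0, \tag{1.1}$$
under the constraint
$$\begin{pmatrix}A&B'\\B&0\end{pmatrix}\begin{pmatrix}y\\p\end{pmatrix}=\begin{pmatrix}f\\u\end{pmatrix}. \tag{1.2}$$
Here $A$ is induced on $Y=H^1(\Box)$ by $a(v,w)=\int_\Box(\nabla v\cdot\nabla w+vw)$, and $B$ is the trace on $\Gamma$. The data are $f\in Y'$ and $y_\Box\in Z$.

There are two choices for the *observation space*. Either $Z=Y$ and $T$ is the identity, or $Z=H^{1/2}(\Gamma_y)$ and $T$ is the trace on a smooth Jordan curve $\Gamma_y\subset\Omega$. One may think of $\Gamma_y$ as the inner boundary of a ring that is controlled from outside.

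### 1.1 Two Independent Meshes

In (1.2) the square and the curve can be discretized separately, with mesh widths $h$ and $H$. The theory in [K] requires the LBB condition, which restricts $\rho=H/h$. The experiments there use a disc with refinement levels $j$ on $\Box$ and $\ell$ on $\Gamma$, and go beyond the known sufficient conditions. A marked deterioration is reported only for $\ell\ge j+3$.

In a boundary value problem, an unstable multiplier may be tolerable because one mainly wants the state. In [K, (3.40)], however, the optimal control *is* the multiplier of the adjoint system. We therefore ask: *when the LBB condition fails, does the discrete problem still approximate the right control?*

### 1.2 The Limit of the Discrete Controls

The two observation spaces, which [K] treats together, lead to different answers. We prove the following as $h,H\to0$, for multiplier splines of any order.

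- The LBB constant stays away from zero for $\rho\ge\rho_0>1$. It is $O(h)$ for $\rho\le\rho_0<1$, and zero for $\rho\le\rho_0<1/2$ (Theorem 3.4).
- For $Z=H^1(\Box)$ the controls converge without any condition on $\rho$ (Theorem 2.2).
- For $Z=H^{1/2}(\Gamma_y)$ they converge if $\rho\ge\rho_0>1$. If $\rho\le\rho_0<1/2$, the discrete minimum tends to zero for all data, so every target appears to be reachable at no cost (Theorem 4.2).
- For $Z=H^{1/2}(\Gamma_y)$ and transcendental $\rho<1$, convergence fails for all targets outside a hyperplane, provided the lowest point of $\Gamma$ is a node of both meshes (Theorem 4.3).

For the disc of [K], the three ranges of $\rho$ correspond to $\ell\le j+1$, $\ell=j+2$ and $\ell\ge j+3$.

The multiplier method goes back to [Ba], and its fictitious domain version to [GPP]. Local stability criteria were developed in [Pi]. The closest stability results are those of Girault and Glowinski [GG], who require $H\ge3h$ for linear triangles and piecewise constants, and of Dahmen and Kunoth [DK], who require a sufficiently large ratio for general multiscale spaces. Recent work such as [BFHM] still assumes a sufficiently large ratio.

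Locking by too rich a multiplier space is well known [MBT]. The LBB condition can be circumvented by stabilization [BH, BC] or by adaptive inner solves [BBSV]. Wavelet methods for the boundary control problem were developed further in [Pa]. Wrong limits of discrete controls occur in [WW], where the cause is the discretization of an inequality constraint. We know of no earlier determination of the critical ratio for boundary multipliers on curves, or of the behaviour of the controls below it.

Section 2 derives optimality conditions that need no stability. Section 3 finds the critical ratio by counting zeros of splines. Section 4 treats observation on a curve and closes with the disc.

## 2 The Discrete Control Problem

### 2.1 Representers and Trial Spaces

We equip $Q=H^{-1/2}(\Gamma)$ and $Z$ with *any* fixed Hilbert norms equivalent to the natural ones, and $Q'=H^{1/2}(\Gamma)$ with the dual norm. Let $R:Q\to Q'$ be the Riesz map. The norms of $L_2(\Box)$ and $Y$ are $\|\cdot\|_0$ and $\|\cdot\|_1$.

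Let $Y_h$ be the continuous piecewise bilinear functions on the uniform grid of width $h$, with nodal interpolation $I_h$. Let $Q_H$ be the periodic splines of fixed order $d\ge1$ in arc length, with simple knots at distance $H$. We write $\Lambda=(h,H)$. All limits refer to sequences with $h,H\to0$, and constants in $\lesssim$ do not depend on $\Lambda$.

To allow for truncated observations, let $P_\Lambda$ be orthogonal projectors in $Z$ that converge strongly to the identity. If $Z=Y$, they are to reproduce $Y_h$. The choice $P_\Lambda=I$ is admitted.

**Control Problem $(P_\Lambda)$:** Minimize $\frac\omega2\|P_\Lambda(Ty-y_\Box)\|_Z^2+\frac12\|u\|_{Q'}^2$ over $(y,p,u)\in Y_h\times Q_H\times RQ_H$ subject to
$$a(y,v)+\langle Bv,p\rangle=\langle f,v\rangle\quad(v\in Y_h),\qquad \langle By-u,q\rangle=0\quad(q\in Q_H). \tag{2.1}$$

If the norms are those in which the scaled spline wavelet bases are orthonormal, $RQ_H$ is spanned by dual wavelets and one obtains the truncated $\ell_2$-problem of [K].

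The pairs consisting of $u$ and the residual $P_\Lambda(Ty-y_\Box)$ form a nonempty finite-dimensional affine space. Hence the optimal pair $(u_\Lambda,r_\Lambda)$ exists and is unique for every $\Lambda$. We denote its state by $y_\Lambda$ and the minimum by $\mathcal J_\Lambda$. For (1.1), (1.2) the corresponding quantities are $u,r,y,\mathcal J_*$. Finally, set
$$\mathcal N_\Lambda=\{v\in Y_h:\langle Bv,q\rangle=0\ \ \forall q\in Q_H\},\qquad \beta_\Lambda=\inf_{q\in Q_H}\sup_{v\in Y_h}\frac{\langle Bv,q\rangle}{\|v\|_1\|q\|_Q}.$$

Two standard facts will be used repeatedly. First, smooth functions vanishing near $\Gamma$ are dense in $\ker B$, and their interpolants lie in $\mathcal N_\Lambda$ for small $h$. Second, for fixed smooth $\chi$ one has the superapproximation estimate [NS]
$$\|\chi v-I_h(\chi v)\|_1\lesssim h\|v\|_1,\qquad v\in Y_h, \tag{2.2}$$
which holds cell by cell.

### 2.2 Optimality Conditions Without Stability

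**Proposition 2.1** *There are $z_\Lambda\in\mathcal N_\Lambda$ and $\mu_\Lambda\in Q_H$ with*
$$a(z_\Lambda,v)+\langle Bv,\mu_\Lambda\rangle=-\omega(r_\Lambda,Tv)_Z\quad(v\in Y_h),\qquad u_\Lambda=R\mu_\Lambda, \tag{2.3}$$
$$2\mathcal J_\Lambda=-\omega(r_\Lambda,y_\Box)_Z-\langle f,z_\Lambda\rangle. \tag{2.4}$$
*The family $(u_\Lambda,r_\Lambda,z_\Lambda,\mu_\Lambda)$ is bounded in $Q'\times Z\times Y\times Q$, and every weak cluster point satisfies*
$$a(\bar z,v)+\langle Bv,\bar\mu\rangle=-\omega(\bar r,Tv)_Z\quad(v\in Y),\qquad B\bar z=0,\qquad\bar u=R\bar\mu. \tag{2.5}$$

**Proof:** Linear constraints in finite dimensions always admit Lagrange multipliers, which gives (2.3). Testing (2.3) with $y_\Lambda$ and (2.1) with $(z_\Lambda,\mu_\Lambda)$ gives (2.4).

The admissible point with $p=0$ has bounded cost. This bounds $u_\Lambda$, $r_\Lambda$ and $\mu_\Lambda$, and testing (2.3) with $z_\Lambda$ bounds $z_\Lambda$. Since the trial spaces are asymptotically dense, (2.5) follows. ∎

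The continuous optimum and its adjoint pair $(z,\mu)$ are characterized by (1.2), $r=Ty-y_\Box$ and (2.5). They also satisfy the analog of (2.4).

**Theorem 2.2** *If $Z=H^1(\Box)$, or if $\beta_\Lambda\gtrsim1$, then $u_\Lambda\to u$ in $H^{1/2}(\Gamma)$ and $\mathcal J_\Lambda\to\mathcal J_*$.*

**Proof:** In both cases $y_\Lambda$ is bounded in $Y$, by the cost or by the stability of (2.1). A weak cluster point satisfies $B\bar y=\bar u$ and $\bar r=T\bar y-y_\Box$. By the density just mentioned, $a(\bar y,v)=\langle f,v\rangle$ on $\ker B$, so (1.2) holds for some $\bar p$. Together with (2.5), this identifies the cluster point as the optimum.

Now (2.4) gives $\mathcal J_\Lambda\to\mathcal J_*$. The cost is a squared Hilbert norm of $(u_\Lambda,r_\Lambda)$, so the convergence is strong. ∎

**Lemma 2.3** *Let $Z=H^{1/2}(\Gamma_y)$.*

*(i) In (2.5), $\bar z$ vanishes outside $\Omega$ and is smooth up to $\Gamma$ from the inside, and $\bar\mu=-\partial_n\bar z$, with $n$ the outer normal of $\Omega$. If $\bar\mu$ vanishes on an arc, then $\bar z=0$ and $\bar r=0$.*

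*(ii) If $u_\Lambda\rightharpoonup u$, then $z_\Lambda\rightharpoonup z$ in $Y$ and $\mu_\Lambda\to\mu$ strongly in $Q$.*

**Proof:** (i) Test with $\bar z\,1_{\Box\setminus\Omega}$, then use elliptic regularity and Green's formula. If the Cauchy data vanish on an arc, unique continuation gives $\bar z=0$ between $\Gamma$ and $\Gamma_y$. Then $T\bar z=0$, and so $a(\bar z,\bar z)=0$. Since $T$ is onto, $\bar r=0$.

(ii) Every cluster point has $\bar\mu=\mu$, hence $\bar r=r$ and $\bar z=z$ by (i). Strong convergence follows from (2.4) as above. ∎

In particular, for this observation $u\ne0$ and $\mathcal J_*>0$, unless the state with zero control already meets the target.

## 3 The Critical Mesh Ratio

### 3.1 Zeros of Splines

We use the classical bound on the zeros of a spline [S, Ch. 4].

**(Z)** *Let $G$ be a continuous spline of order $n$ on $m$ consecutive knot intervals, with interior knots of multiplicity $\kappa$, that vanishes identically on none of these intervals. Then $G$ has at most $n-1+\kappa(m-1)$ zeros. Zeros at the two ends count with their multiplicity, and an interior zero may be counted twice if $G'$ vanishes there.*

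We call such a sequence of intervals a *run*. If $G$ vanishes on an interval adjacent to a run, their common end point is a zero of multiplicity at least $n-\kappa$.

**Lemma 3.1** *Let $q$ be a spline of order $d$ on a straight line in the plane, with simple knots at distance $\rho>1$. If $q$ is orthogonal along the line to all bilinear nodal functions of the grid $\mathbb Z^2$, then $q=0$. No growth condition is needed.*

**Proof:** By symmetry the line has slope $|\sigma|\le1$. In the variable $t=x_1$ the knots have distance $\lambda=\rho/\sqrt{1+\sigma^2}$. Sum the nodal functions on a vertical grid line with weights $1$ and $x_2$. This shows that $q$ is orthogonal to the hat functions $\phi_k(t)$, $k\in\mathbb Z$, and for $\sigma\ne0$ also to $(t-k)\phi_k(t)$.

By the first relation, $q$ has a second primitive $F$ vanishing on $\mathbb Z$. If $\sigma=0$, put $G=F$.

If $\sigma\neq0$, two integrations by parts in the second relation show that $c=\int_k^{k+1}F$ does not depend on $k$. Put $G(t)=\int_0^t(F-c)$, so that $G(k)=0$ and $G'(k)=-c$ for all $k$. Either all integers are double zeros, or there is another zero between any two of them.

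In both cases $G$ has simple knots and order $n\ge3$. The interior of any $m$ consecutive knot intervals contains at least $\lambda'm-3$ of its zeros, where $\lambda'=\rho$ if $\sigma=0$ and $\lambda'=2\lambda$ otherwise. Since $\lambda'>1$, (Z) bounds the length of all runs. A maximal run has at most
$$n+m-2-2(n-1)\le m-3$$
interior zeros, which is too few. Hence $G=0$. ∎

**Lemma 3.2** *Let $\kappa\in\{1,2\}$, $0<\rho<1/\kappa$, and let the integer $M$ satisfy $M(1/\rho-\kappa)>d+2$. Let $F\in C[0,M]$ be a polynomial of degree at most $\kappa$ on each $[i-1,i]$. Let $c\in\mathbb R$, with $c=0$ if $\kappa=1$. If $F+ct^3$ is orthogonal to all B-splines of order $d$ with knots $\alpha+\rho\mathbb Z$ and support in $(0,M)$, then $F=0$ and $c=0$.*

**Proof:** There are $N\ge M/\rho-1>\kappa M+d+1$ knots in $(0,M)$. The $d$-th divided differences of a $d$-fold primitive $G$ of $F+ct^3$ vanish at these knots. We may therefore choose $G$ to vanish at all of them.

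Suppose $c\ne0$, say $c>0$. By Rolle's theorem $F+ct^3$ has at least $N-d>2M+1$ sign changes. Adding a small constant loses none of them and makes the signs $\epsilon_i$ at the integers nonzero. A cubic with positive leading coefficient can change sign three times only by passing from negative to positive values. Thus $[i-1,i]$ contains at most $2+(\epsilon_i-\epsilon_{i-1})/2$ sign changes. These numbers sum to at most $2M+1$, a contradiction.

So $c=0$, and $G$ has order $d+\kappa+1$ and integer knots of multiplicity $\kappa$. By (Z), a maximal run of length $m$ contains at most $\kappa m+d$ zeros. For $m=M$ this is less than $N$. For $m<M$, one end contributes $d+1$ zeros and each open unit interval at least $\kappa$, again too many. Hence $G=0$. ∎

**Lemma 3.3** *Let $\kappa=1$, $\alpha=0$, and let $\rho<1$ be transcendental. Then Lemma 3.2 holds with $F+ct^2$, $c\in\mathbb R$, in place of $F+ct^3$.*

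**Proof:** Now
$$G(t)=\Theta(t/\rho)+\sum_{k=1}^{M-1}c_k(t-k)_+^{d+1},\qquad\deg\Theta\le d+2,$$
vanishes at $\rho i$ for $1\le i\le N$, where $N\ge M+d+2$. Let $\epsilon_{ik}=1$ if $\rho i>k$, and $\epsilon_{ik}=0$ otherwise. Consider the linear system
$$\Theta(i)+\sum_kc_k\epsilon_{ik}(Xi-k)^{d+1}=0,\qquad1\le i\le N.$$
We need its injectivity at $X=\rho$. Its minors are polynomials in $X$ with integer coefficients, so injectivity at $X=0$ suffices.

At $X=0$ the sum is a step function of $i$ with at most $M-1$ jumps. Thus $\Theta(i+1)=\Theta(i)$ for at least $N-M\ge d+2$ values of $i$, and $\Theta$ is constant. The equation for $i=1$ gives $\Theta=0$. Every interval $(k,k+1)$ contains a point $\rho i$, so the $c_k$ vanish one after another. ∎

### 3.2 The LBB Constant

From now on we place the origin at the lowest point $x^*$ of $\Gamma$. Near it, $\Gamma$ is a graph $x_2=g(s)$, $s=x_1$, with $g(0)=g'(0)=0<g''(0)$.

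Over $M$ consecutive grid columns starting at $s_0$, we use the variable $t=(s-s_0)/h$. Suppose that $\rho$ stays in a compact subset of $(0,\rho_0]$. Along a subsequence, the B-splines of $Q_H$ then converge in $L_1$ to B-splines with knots $\alpha+\rho'\mathbb Z$, where $0<\rho'\le\rho_0$. The rescaled arc length element converges to a multiple of $dt$. We call this the *flat limit*.

**Theorem 3.4** *Fix $\rho_0$ and let $h$ be sufficiently small.*

*(i) If $\rho\ge\rho_0>1$, then $\beta_\Lambda\gtrsim1$.*

*(ii) If $\rho\le\rho_0<1$, then $\beta_\Lambda\lesssim h$.*

*(iii) If $\rho\le\rho_0<1/2$, then $\beta_\Lambda=0$.*

**Proof:** (i) Bisection enlarges $Q_H$, so we may assume $\rho\le2\rho_0$. Let $E_i$ be the boundary elements and $\varphi_k$ the nodal functions, with nodes $x_k$. For $q\in Q_H$ set $n_i=h\|q\|_{L_2(E_i)}^2$. We claim that for some $C$ and all $h\le1/C$,
$$n_i\le\frac16\sum_l2^{-|l-i|}n_l+C\sum_{\operatorname{dist}(x_k,E_i)\le Ch}\langle B\varphi_k,q\rangle^2, \tag{3.1}$$
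where $|l-i|$ is the cyclic distance.

Otherwise there are counterexamples with $C\to\infty$ and $n_i=1$. Dilate by $1/h$ about a node next to $E_i$, and replace $q$ by $hq$. Since $n_l\le6\cdot2^{|l-i|}$, a subsequence converges locally to a nonzero spline on a line, with knot distance at least $\rho_0$. All its moments against nodal functions vanish, those of nodes outside $\overline\Box$ being zero from the start. This contradicts Lemma 3.1.

Let $S=\sup_{v\in Y_h}\langle Bv,q\rangle/\|v\|_1$. Summing (3.1) and using $\|\sum c_k\varphi_k\|_1^2\lesssim\sum c_k^2$, we obtain
$$h\|q\|_{L_2(\Gamma)}^2\lesssim\sum_k\langle B\varphi_k,q\rangle^2\lesssim S^2.$$
We conclude by Verfürth's argument [V]. The Clément interpolant $v_h$ of $v\in Y$ satisfies $\|v_h\|_1+h^{-1/2}\|v-v_h\|_{L_2(\Gamma)}\lesssim\|v\|_1$. Hence $\langle Bv,q\rangle\lesssim S\|v\|_1$, and therefore $\|q\|_Q\lesssim S$.

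(iii) The arc over $M$ columns supports at least $M/\rho-d-1$ B-splines. Within distance $O(h)$ of $x^*$, the curve meets horizontal grid lines at most twice. So among three adjacent blocks of $M$ columns there is one over which it stays in a single row of cells. There the traces of $Y_h$ span at most $2M+2$ dimensions. For large fixed $M$, some $q\neq0$ annihilates them all.

(ii) By (iii) we may assume $\rho\ge1/4$. The same count gives $q\ne0$, supported over $M$ columns next to $x^*$, that annihilates the $M+1$ hat functions of $s$. For $v\in Y_h$, inverse estimates yield
$$|\langle Bv,q\rangle|=\Big|\int_\Gamma q\,\big(v(s,g(s))-v(s,0)\big)\Big|\lesssim h^2\|\nabla v\|_{L_\infty}\,h^{1/2}\|q\|_{L_2(\Gamma)}\lesssim h\|v\|_1\|q\|_Q.\quad∎$$

### 3.3 Locking on a Fixed Arc

**Proposition 3.5** *For $\rho_0<1/2$ there is an open arc $I\subset\Gamma\cap\Box$ with the following property. If $\rho\le\rho_0$ and $h$ is small, every $v\in\mathcal N_\Lambda$ vanishes on all cells whose interior meets $I$.*

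**Proof:** The argument is local. By using only every $\lfloor\rho_0/\rho\rfloor$-th knot, we may assume $\rho\ge\rho_0/2$. Take $M\geq d$ as in Lemma 3.2 for $\kappa=2$ and $\rho_0$.

The Wronskian of $1,s,g,sg$ is $3(g'')^2-2g'g'''$. Choose $\theta>0$ so small that on $[\theta,4\theta]$ it is positive and $0<g'<1/(M+3)$. Let $I$ be the arc over $(2\theta,3\theta)$. The horizontal grid lines cut the arc over $[\theta,4\theta]$ into pieces. Each piece between two consecutive crossings covers at least $M$ full columns.

Consider $M$ consecutive full columns of such a piece, with abscissae $s_0<\dots<s_M$. The traces of $Y_h$ there are spanned by
$$1,\quad s,\quad g,\quad sg,\quad(s-s_i)_+,\quad(s-s_i)_+\big(g(s)-g(s_i)\big),\qquad0<i<M.$$
By the Wronskian condition, the first four can be recombined to $(s-s_0)^k+O(|s-s_0|^4)$, $k=0,\dots,3$. Since $g'$ is bounded below, we obtain after scaling a basis that converges uniformly to
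$$1,\quad t,\quad t^2,\quad t^3,\quad(t-i)_+,\quad(t-i)_+^2.$$
If nonzero traces of elements of $\mathcal N_\Lambda$ existed on such blocks for arbitrarily small $h$, their normalized flat limit would contradict Lemma 3.2. So $Bv=0$ over all full columns of the piece. As $1,s,g,sg$ are independent on every interval, $v$ vanishes on the corresponding cells.

It remains to treat a column $[s_k,s_{k+1}]$ in which $\Gamma$ crosses a horizontal grid line at an interior abscissa $\hat s$. We already know that $v$ vanishes on the left edge of the lower cell and on the right edge of the upper cell. Hence
$$Bv=\begin{cases}c_1(s-s_k)(g(\hat s)-g(s)),&s_k\le s\le\hat s,\\ c_2(s_{k+1}-s)(g(s)-g(\hat s)),&\hat s\le s\le s_{k+1}.\end{cases}$$
The trace vanishes over $M$ columns on either side, so this part of it is itself orthogonal to all splines. Testing with $1$ gives $c_1c_2\le0$.

The open arc over the column contains a knot $\tau_1$. In terms of arc length $\tau$, the spline $\psi=(\tau-\tau_1)_+^{d-1}$ is monotone and not constant there. Let $\hat\psi$ be its value at the crossing. Then $(\psi-\hat\psi)Bv$ has one sign and integral zero, so $c_1=0$ or $c_2=0$. Testing with $1$ again gives $c_1=c_2=0$, and $v$ vanishes on both cells. ∎

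## 4 Observation on a Curve

In Sections 4.1–4.3 we assume $Z=H^{1/2}(\Gamma_y)$ and $H\le h$. The cost no longer bounds the state in $Y$, so we work with the adjoint variables.

### 4.1 The Adjoint State Near $\Gamma$

Fix a smooth $\eta$ such that $1-\eta\in C_0^\infty(\Omega)$ and $\eta=0$ near $\Gamma_y$. Let $U$ be a neighbourhood of $\overline\Box\setminus\Omega$ in $\overline\Box$ such that $\eta=1$ near $\overline U$. The functions
$$\gamma_\Lambda=-2\nabla\eta\cdot\nabla z_\Lambda-z_\Lambda\Delta\eta$$
are bounded in $L_2$ and vanish near $\overline U$.

Let $\zeta=\zeta_\Lambda\in H_0^1(\Omega)$ solve $-\Delta\zeta+\zeta=\gamma_\Lambda$, and extend it by zero. By elliptic regularity, $\zeta$ is bounded in $H^2(\Omega)$ and in $C^3(\overline U\cap\overline\Omega)$. Put $e=\zeta-I_h(\eta z_\Lambda)$, so that $e=\zeta-z_\Lambda$ on $U$.

Suppose that $V$ vanishes on $\Gamma$, is $H^2$ on both sides, and is Lipschitz near $\Gamma$. Let $I_h^0V$ be its interpolant with the nodal values set to zero on all cells meeting $\Gamma$. Only values of size $O(h)$ in a strip of width $O(h)$ are changed, and hence
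$$\|V-I_h^0V\|_1\lesssim h^{1/2}. \tag{4.1}$$

**Lemma 4.1** *One has $\|e\|_1\lesssim h^{1/2}$ and $\|e\|_0=o(h^{1/2})$. Moreover,*
$$|a(e,v)|\lesssim\|Bv\|_{Q'}\qquad\text{for all }v\in Y_h\text{ supported in }U. \tag{4.2}$$

**Proof:** With $\nu=-\partial_n\zeta$, we have for $v\in Y$
$$a(\zeta,v)+\langle Bv,\nu\rangle=\int_\Box\gamma_\Lambda v=a(\eta z_\Lambda,v)-a(z_\Lambda,\eta v).$$
Apply (2.2) to $\eta z_\Lambda$ and $\eta v$, and test (2.3) with $I_h(\eta v)$. This gives
$$a(e,v)=\langle Bv,\mu_\Lambda-\nu\rangle+O(h)\|v\|_1,\qquad v\in Y_h.$$
For $v$ supported in $U$ there is no remainder. Since $\mu_\Lambda$ and $\nu$ are bounded in $Q$, (4.2) follows.

As $\nu$ is bounded in $H^1(\Gamma)$, its distance to $Q_H$ is $O(h)$. Therefore
$$|a(e,v)|\lesssim h\|v\|_1,\qquad v\in\mathcal N_\Lambda. \tag{4.3}$$
Taking $v=I_h^0\zeta-I_h(\eta z_\Lambda)$ and using (4.1) yields $\|e\|_1\lesssim h^{1/2}$.

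Finally, $Be$ annihilates $Q_H$, so every weak cluster point of $h^{-1/2}e$ lies in $\ker B$. By (4.3) it is also $a$-orthogonal to $\ker B$, and hence zero. Rellich's theorem gives the $L_2$ estimate. ∎

In particular, $z_\Lambda\rightharpoonup\bar z$ implies $\zeta\to\bar z$ in $C^1$ on the inner side of $\Gamma$.

### 4.2 Control at No Cost

The next proof rests on the following observation. Interpolate a smooth function that vanishes on $\Gamma$, and divide by $h$. The result is of order one at the nodes next to $\Gamma$, while its trace is only $O(h^{1/2})$ in $Q'$. On a locked arc these nodal values act as boundary data, but only the trace enters the cost.

**Theorem 4.2** *Let $Z=H^{1/2}(\Gamma_y)$ and $\rho\le\rho_0<1/2$. Then for all $f$, $y_\Box$ and $\omega>0$,*
$$\mathcal J_\Lambda\to0,\qquad\|u_\Lambda\|_{H^{1/2}(\Gamma)}\to0,\qquad\|P_\Lambda(Ty_\Lambda-y_\Box)\|_Z\to0.$$

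**Proof:** Pass to a subsequence converging weakly as in Proposition 2.1. We shall show that $\bar\mu=0$ on the arc $I$ of Proposition 3.5. Then $\bar r=0$ and $\bar z=0$ by Lemma 2.3, and (2.4) gives the assertion.

Let $x_0\in I$. Take a disc $D$ about $x_0$ with $\overline D\subset U\cap\Box$ and $\overline D\cap\Gamma\subset I$. Write $D_+=D\cap\Omega$ and $D_-=D\setminus\overline\Omega$, and let $a_\pm$ be the form $a$ with integration over $D_\pm$.

Let $\chi\in C_0^\infty(D)$. Since $z_\Lambda$ vanishes on the cut cells, both functions $I_h(\chi^2z_\Lambda)1_{D_\pm}$ belong to $Y_h$ and have zero trace. By (4.2) they are $a$-orthogonal to $e$. Lemma 4.1 and (2.2) now give
$$\begin{aligned}a_\pm(e,\chi^2\zeta)&=a_\pm(e,\chi^2e)+a_\pm\big(e,\chi^2z_\Lambda-I_h(\chi^2z_\Lambda)\big)\\&=\|\chi\nabla e\|_{L_2(D_\pm)}^2+o(h).\end{aligned} \tag{4.4}$$
On $D_-$ we have $\zeta=0$. As $\chi$ is arbitrary,
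$$\|e\|_{H^1(D'\cap D_-)}=o(h^{1/2})\qquad\text{for every }D'\Subset D. \tag{4.5}$$

Now fix $\chi$ with $\chi=1$ near $x_0$. Extend $\zeta|_{D_+}$ across $\Gamma$ to functions $\tilde\zeta$ bounded in $C^2$, and put $V=\chi^2\tilde\zeta$. The error $V-I_hV$ is uniformly $O(h^2)$, and its gradient is $O(h)$. Since $BV=0$, interpolation between $L_2(\Gamma)$ and $H^1(\Gamma)$ gives $\|BI_hV\|_{Q'}\lesssim h^{3/2}$. By Lemma 4.1,
$$a(e,V)=a(e,V-I_hV)+a(e,I_hV)=O(h^{3/2}).$$
The function $w=I_h^0(V1_{D_-})$ vanishes on $\overline\Omega$. By (4.2), (4.1) and (4.5),
$$a_-(e,V)=a_-(e,V-w)=o(h).$$
Subtracting gives $a_+(e,\chi^2\zeta)=o(h)$, so (4.4) yields
$$\|\chi\nabla e\|_{L_2(D_+)}^2=o(h). \tag{4.6}$$

On the cut cells, however, $e=\zeta$. In any fixed neighbourhood of $x_0$, the part of these cells inside $\Omega$ has area $\gtrsim h$. Indeed, $g'$ lies between positive constants, so for a fixed fraction of the abscissae the next horizontal grid line is at least $h/2$ above $g(s)$. Since $\zeta\to\bar z$ in $C^1$, (4.6) forces the inner gradient of $\bar z$ to vanish at $x_0$. Thus $\bar\mu(x_0)=0$. ∎

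### 4.3 A Hidden Neumann Condition

For $\rho$ just below $1$, Theorem 3.4 exhibits instability only on a few cells next to $x^*$. These cells suffice to spoil the control, because they impose a further boundary condition on the adjoint state.

**Theorem 4.3** *Let $Z=H^{1/2}(\Gamma_y)$, and let $\rho<1$ be fixed and transcendental. Assume that $x^*$ is a node of every grid and a knot of every boundary mesh. If $\mu(x^*)\neq0$, then no subsequence of $u_\Lambda$ converges to $u$, even weakly. For given $f$ and $\omega$, the targets with $\mu(x^*)=0$ form a closed affine hyperplane in $Z$.*

**Proof:** Assume $u_\Lambda\rightharpoonup u$. By Lemma 2.3, $z_\Lambda\rightharpoonup z$, and $\mu_\Lambda\to\mu$ strongly. We show that $\mu(x^*)=0$.

**Step 1 — The additional condition.** By Lemma 3.3, the moments against $t^2$ and against the hat functions on $[0,M]$ can be prescribed freely by a spline supported in $(0,M)$. Since $h^{-2}g(ht)\to g''(0)t^2/2$, the same holds on $\Gamma$ for small $h$, with a uniformly bounded right inverse. So there is $q\in Q_H$, supported over $[0,Mh]$, with
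$$|q|\lesssim h^{-3},\qquad\int_\Gamma q\,\phi_k(s/h)=0\quad(0\le k\le M),\qquad\int_\Gamma qg=1.$$
The numbers $m_k=\int_\Gamma qg\,\phi_k(s/h)$ are bounded and sum to $1$.

Over $[0,Mh]$ the curve lies in the first row of cells, where
$$Bz_\Lambda=z_\Lambda(s,0)+\frac{g(s)}h\big(z_\Lambda(s,h)-z_\Lambda(s,0)\big).$$
Thus $\langle Bz_\Lambda,q\rangle=0$ reads
$$\sum_{k=0}^Mm_k\big(z_\Lambda(kh,h)-z_\Lambda(kh,0)\big)=0. \tag{4.7}$$

**Step 2 — Values on the tangent.** Write $Bz_\Lambda=\xi+\vartheta$, where
$$\xi(s)=z_\Lambda(s,0),\qquad\vartheta(s)=\int_0^{g(s)}\partial_2z_\Lambda\,dx_2.$$
On every block of $M$ columns in a fixed small neighbourhood of $x^*$ we have $\int|\xi|\lesssim\int|\vartheta|$. Otherwise the normalized flat limit of $\xi$ would contradict Lemma 3.2 with $\kappa=1$.

The function $\partial_2z_\Lambda(s,\cdot)$ is constant on $(0,h)$, and $z_\Lambda=\zeta-e$ with $\zeta$ uniformly Lipschitz. Hence
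$$|\vartheta|\lesssim\frac g{\sqrt{g+h}}\|\partial_2z_\Lambda(s,\cdot)\|_{L_2(0,g+h)}\lesssim s^2\Big(1+\frac{\|\partial_2e(s,\cdot)\|_{L_2(0,g+h)}}{\sqrt{s^2+h}}\Big).$$
The weight $(s^2+h^2)^{-1}$ varies by a bounded factor on each block. Cauchy–Schwarz and Lemma 4.1 give, for small fixed $\delta$,
$$\int_{|s|\le2\delta}\frac{|\xi(s)|}{s^2+h^2}\,ds\lesssim\delta+h^{-1/4}\|e\|_1\lesssim\delta+h^{1/4}. \tag{4.8}$$

**Step 3 — A discrete Poisson kernel.** The bilinear stiffness matrix of $-\Delta$ on $\mathbb Z^2$ is $\frac83(I-\mathcal P)$, where $\mathcal P$ averages over the eight neighbours. By the theorem of Fukai and Uchiyama [FU] on potential kernels of planar random walks, it has a fundamental solution with the expansion
$$\Phi(n)=-\frac1{2\pi}\log|n|+c+\sum_{i=1}^3|n|^{-i}U_i(n/|n|)+O(|n|^{-4}), \tag{4.9}$$
where the $U_i$ are smooth. By symmetry, $\Phi$ is even in $n_2$.

Let $w_h$ be the piecewise bilinear function that vanishes for $x_2\le0$ and has the nodal values
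$$w_h(hn)=\frac1h\sum_km_k\big(\Phi(n-(k,1))-\Phi(n-(k,-1))\big),\qquad n_2\ge0.$$
Put $K(x)=x_2/(\pi|x|^2)$. Taylor expansion of (4.9) gives, for $x_2>0$ and $|x|\ge Ch$,
$$|\partial^\alpha(w_h-K)|\lesssim h|x|^{-2-|\alpha|},\qquad\alpha\in\{0,1\}^2. \tag{4.10}$$
For $|x|\le Ch$ one has $|\partial^\alpha w_h|\lesssim h^{-1-|\alpha|}$. In particular, $|w_h|\lesssim|x|^{-1}$ and $|w_h(kh,h)|\lesssim h^{-1}(1+k^2)^{-1}$. Applying the stiffness matrix, we get for compactly supported grid functions $v$
$$\int\nabla v\cdot\nabla w_h=\frac1h\sum_km_kv(kh,h)-\frac1h\sum_{k\in\mathbb Z}\lambda_kv(kh,0),\qquad|\lambda_k|\lesssim\frac1{1+k^2}. \tag{4.11}$$

The trace $K(s,g(s))=g/(\pi(s^2+g^2))$ is smooth at $s=0$. Let $\sigma_h(s)=(w_h-K)(s,g(s))$. Both $w_h$ and $K$ vanish on the tangent away from the origin. Integrating the bounds for $\partial_2$ and $\partial_1\partial_2$ from $0$ to $g(s)$, and using $|g'|\lesssim|s|$, we find
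$$|\sigma_h|\lesssim\frac h{|s|+h},\qquad|\sigma_h'|\lesssim\frac h{(|s|+h)^2}.$$
For $|s|\lesssim h$ this follows by estimating the two traces separately. Near $x^*$ we thus have $\|\sigma_h\|_{L_2}\lesssim h^{1/2}$ and $\|\sigma_h\|_{H^1}\lesssim h^{-1/2}$. Consequently, $\sigma_h$ tends to zero weakly in $H^{1/2}$.

**Step 4 — Passage to the limit.** Let $\chi$ be smooth and radial, supported in the unit disc and equal to $1$ near $0$. Put $\chi_\delta=\chi(\cdot/\delta)$, and test (2.3) with $v=I_h(\chi_\delta w_h)$, for $\delta$ so small that $Tv=0$. First let $h\to0$.

By Step 3 and (2.2), $Bv\rightharpoonup\chi_\delta K|_\Gamma$ in $Q'$. Since $\mu_\Lambda$ converges *strongly*,
$$\langle Bv,\mu_\Lambda\rangle\to\int_\Gamma\chi_\delta K\mu=O(\delta).$$
The mass term is at most $\|z_\Lambda\|_{L_4}\|v\|_{L_{4/3}}\lesssim\delta^{1/2}$. On the cells where $\chi_\delta$ is not constant, $w_h$ is uniformly Lipschitz, so (2.2) gives
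$$\int\nabla z_\Lambda\cdot\nabla v=\int\nabla I_h(\chi_\delta z_\Lambda)\cdot\nabla w_h+\int\nabla\chi_\delta\cdot(w_h\nabla z_\Lambda-z_\Lambda\nabla w_h)+o(1).$$
By (4.11) and (4.7), the first integral on the right involves only the values $\xi(kh)$. By (4.8) it is $O(\delta+h^{1/4})$. The second converges by (4.10), and we arrive at
$$\int_{x_2>0}\nabla\chi_\delta\cdot(K\nabla z-z\nabla K)=O(\delta^{1/2}). \tag{4.12}$$

Now let $\delta\to0$. On the upper half disc, $z(\delta x)/\delta\to\mu(x^*)x_2$, and the gradients converge boundedly almost everywhere. In polar coordinates $(\varrho,\theta)$, the left side of (4.12) therefore tends to
$$\mu(x^*)\int_0^1\!\!\int_0^\pi\chi'(\varrho)\,\frac2\pi\sin^2\theta\,d\theta\,d\varrho=-\mu(x^*).$$
Hence $\mu(x^*)=0$.

**Step 5 — The exceptional targets.** Let $\mathcal S:Q'\to Z$ be the linear part of the map from control to observation, and let $y^0$ be the state with zero control. Optimality gives
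$$(I+\omega\mathcal S\mathcal S^*)r=Ty^0-y_\Box,$$
so $y_\Box\mapsto r$ is an affine homeomorphism. The linear functional $r\mapsto\mu(x^*)$ defined by (2.5) is continuous by elliptic regularity. It is not zero: for $(r,Tv)_Z=-\int_{\Gamma_y}v$, the maximum principle and Hopf's lemma give $\mu(x^*)>0$. ∎

### 4.4 The Disc

Consider finally the disc of radius $1/2$ about the centre of $\Box$, as in [K, Section 4.3]. Let $h=2^{-j}$, and let level $\ell$ consist of $2^\ell$ equal arcs with a knot at the lowest point. Then $\rho=\pi2^{j-\ell}$, and Theorems 2.2, 3.4, 4.2 and 4.3 cover every level difference.

**Corollary 4.4** *For this disc, every spline order $d$ and every representer, the following holds as $j,\ell\to\infty$.*

| Levels | $\rho$ | $\beta_\Lambda$ | $Z=H^1(\Box)$ | $Z=H^{1/2}(\Gamma_y)$ |
|---|---|---|---|---|
| $\ell\le j+1$ | $\ge\pi/2$ | $\gtrsim1$ | $u_\Lambda\to u$ | $u_\Lambda\to u$ |
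| $\ell=j+2$ | $\pi/4$ | $\lesssim2^{-j}$ | $u_\Lambda\to u$ | $u_\Lambda\not\rightharpoonup u$ if $\mu(x^*)\ne0$ |
| $\ell\ge j+3$ | $\le\pi/8$ | $0$ | $u_\Lambda\to u$ | $u_\Lambda\to0$ and $\mathcal J_\Lambda\to0$ |

The singular systems of the last row begin at the level difference where [K] observed the deterioration, although our statements are asymptotic and that experiment used small $j$. It also used $Z=H^1(\Box)$, for which the control converges. The tolerance seen there does not carry over to observation on a curve.

For discs with dyadic centre and radius, the mesh ratios are dyadic multiples of $\pi$. These are transcendental and dense in $(0,1)$. By Theorem 4.3, the threshold $1$ for the convergence of the controls therefore cannot be lowered.

We have not decided the LBB condition at $\rho=1$, nor the convergence of the controls for $Z=H^{1/2}(\Gamma_y)$ and $1/2\le\rho\le1$ outside the hypotheses of Theorem 4.3. Higher order elements on $\Box$ and three dimensions also remain open. All results concern exact discrete minimizers, and an iteration that is stopped early may behave differently.

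## References

[Ba] I. Babuška, *The finite element method with Lagrangian multipliers*, Numer. Math. 20, 1973, 179–192.

[BC] G.R. Barrenechea, F. Chouly, *A local projection stabilized method for fictitious domains*, arXiv:1112.1592.

[BFHM] M. Benzi, M. Feder, L. Heltai, F. Mugnaioni, *Scalable augmented Lagrangian preconditioners for fictitious domain problems*, arXiv:2504.11339.

[BBSV] S. Berrone, A. Bonito, R. Stevenson, M. Verani, *An optimal adaptive fictitious domain method*, arXiv:1712.09281.

[BH] E. Burman, P. Hansbo, *Fictitious domain finite element methods using cut elements: I. A stabilized Lagrange multiplier method*, Comput. Methods Appl. Mech. Engrg. 199, 2010, 2680–2686.

[DK] W. Dahmen, A. Kunoth, *Appending boundary conditions by Lagrange multipliers: Analysis of the LBB condition*, Numer. Math. 88, 2001, 9–42.

[FU] Y. Fukai, K. Uchiyama, *Potential kernel for two-dimensional random walk*, Ann. Probab. 24, 1996, 1979–1992.

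[GG] V. Girault, R. Glowinski, *Error analysis of a fictitious domain method applied to a Dirichlet problem*, Japan J. Indust. Appl. Math. 12, 1995, 487–514.

[GPP] R. Glowinski, T.W. Pan, J. Périaux, *A fictitious domain method for Dirichlet problem and applications*, Comput. Methods Appl. Mech. Engrg. 111, 1994, 283–303.

[K] A. Kunoth, *Fast iterative solution of saddle point problems in optimal control based on wavelets*, Preprint, March 2001; Comput. Optim. Appl. 22, 2002, 225–259.

[MBT] N. Moës, E. Béchet, M. Tourbier, *Imposing Dirichlet boundary conditions in the extended finite element method*, Int. J. Numer. Meth. Engrg. 67, 2006, 1641–1669.

[NS] J.A. Nitsche, A.H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp. 28, 1974, 937–958.

[Pa] R. Pabel, *Wavelet Methods for PDE Constrained Elliptic Control Problems with Dirichlet Boundary Control*, Diploma Thesis, Universität Bonn, 2005.

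[Pi] J. Pitkäranta, *Local stability conditions for the Babuška method of Lagrange multipliers*, Math. Comp. 35, 1980, 1113–1129.

[S] L.L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed., Cambridge University Press, 2007.

[V] R. Verfürth, *Error estimates for a mixed finite element approximation of the Stokes equations*, RAIRO Anal. Numér. 18, 1984, 175–182.

[WW] D. Wachsmuth, G. Wachsmuth, *How not to discretize the control*, arXiv:1603.07099.
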